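# Minimax rates for specification testing on the boundary of the smoothness class

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lower bounds for specification testing are proved for a null model that lies strictly inside the Hölder class of the alternatives. We study models that touch the boundary of the class, where these bounds can fail. With $p$ regressors and smoothness $s<1$, no model can be tested at a rate faster than $n^{-(p+4s)/(4p+8s)}$. This rate is attained when the null functions are optimal transport potentials, with no regularity condition on the transport. The optimal test adds one conditional moment to a histogram statistic, and its binwidth is the one used for estimation. Against Lipschitz alternatives with $p\ge2$, a linear model of maximal slope has the still faster rate $n^{-(p+5)/(4p+8)}$. We also obtain the exact rate for linear models of any slope.

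Keywords: Specification testing, Local minimax rate, Optimal transport.

JEL classification: Primary C52; Secondary C14.

## 1 Introduction

The minimax approach evaluates a specification test by its lowest power over the smooth regression functions at distance at least $\rho_n$ from the parametric model. Building on Ingster (1993), Guerre and Lavergne (2000), hereafter GL, consider $p$ regressors and alternatives in a Hölder class $C_p(L,s)$. Their lower bound for $\rho_n$ is

$$\tilde\rho_n=\min\left\{n^{-\frac{2s}{p+4s}},\ n^{-\frac14}\right\},\tag{1.1}$$

and a histogram test attains it when $s>p/4$. Adaptation and sharp constants have since been studied by Horowitz and Spokoiny (2001) and Ingster and Sapatinas (2009), among others.

GL assume that the model lies in $C_p(L_{\mathcal M},s)$ with $L_{\mathcal M}\le L$. Their least favorable alternatives add to a null function a perturbation from $C_p(L-L_{\mathcal M},s)$, so the argument needs a strict inequality. We ask what the minimax rate is when $L_{\mathcal M}=L$.

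This case arises when the smoothness bound comes from economic theory. Let $m(x)$ be the mean price of a good at location $x$, and let $L|x-y|^s$ be the cost of shipping it from $y$ to $x$. Then $C_p(L,s)$ is the set of prices that leave no arbitrage. At a competitive equilibrium the bound is attained on every route in use, see Samuelson (1952). The equilibrium hypothesis is therefore on the boundary of the maintained class.

For $s<1$, we find the best lower bound that holds for all models. It is the geometric mean of the parametric rate and the nonparametric estimation rate, and it is smaller than (1.1) by a power of $n$. Equilibrium prices attain it, under mild conditions on supply and demand. In particular, Theorem 1 of GL does not hold as stated when $L_{\mathcal M}=L$. For $s=1$ a different exponent appears, and we determine the rate of every continuously differentiable model.

The closest earlier work is by Wei and Wainwright (2020). They show, in the Gaussian sequence model, that testing becomes easier near the boundary of an ellipsoid. Local rates over Hölder classes of densities are derived by Balakrishnan and Wasserman (2019) and Chhor and Carpentier (2021), who leave a margin between the smoothness constants of the null and of the alternatives. To our knowledge, the boundary rates for Hölder classes given here are new.

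Section 2 sets out the framework. Section 3 states and discusses the results, and Section 4 proves them. Two appendices contain the analytic inequalities.

## 2 Framework and assumptions

Let $\mathcal X=[0,1]^p$. We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ for the inner product and norm of $L_2(\mathcal X,dx)$. For $0<s\le1$, $C_p(L,s)$ is the set of functions such that

$$|m(x)-m(y)|\le L|x-y|^s\qquad\forall x,y\in\mathcal X .$$

This is the class of GL for $s<1$, and the usual Lipschitz class for $s=1$.

**Assumption D** *The density $f$ of $X$ is known, and is bounded away from zero and infinity on its support $\mathcal X$.*

**Assumption I** *The observations are $n$ independent copies of $(X,Y)$, where $Y=m(X)+\varepsilon$ and $\varepsilon$ is $\mathcal N(0,1)$ given $X$.*

The model is $\mathcal M=\{\mu_\theta;\ \theta\in\Theta\}\subset C_p(L,s)$, with $\Theta\subset\mathbb R^d$. It may consist of a single function.

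**Assumption M** *The ratio $\|\mu_\theta-\mu_{\theta'}\|/|\theta-\theta'|$ is bounded away from zero and infinity. There is an estimator $\hat\theta\in\Theta$ with $\sqrt n(\hat\theta-\theta)=O_{\mathbb P}(1)$ when $m=\mu_\theta$, uniformly in $\theta$.*

We test $H_0:m\in\mathcal M$ against

$$H_1(\rho):\quad m\in C_p(L,s),\qquad \inf_{\mu\in\mathcal M}\|m-\mu\|\ge\rho .$$

Let $\alpha(t_n)$ and $\beta(t_n,\rho)$ be the maximal error probabilities of a test $t_n$ over $H_0$ and $H_1(\rho)$.

A sequence $\rho_n$ is a *lower bound* if, for each $\epsilon>0$, there is a $\kappa>0$ such that all tests have $\alpha(t_n)+\beta(t_n,\kappa\rho_n)\ge1-\epsilon$ for $n$ large. It is *attainable* if, for each $\epsilon>0$, some $\kappa$ and some tests make this sum at most $\epsilon$ for $n$ large. It is the *minimax rate* if it is both.

The next assumption is used only where stated. A map is $\Lambda$-bi-Lipschitz if it multiplies all distances by factors in $[1/\Lambda,\Lambda]$.

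**Assumption K** *There is a constant $\Lambda$ such that each $\mu\in\mathcal M$ maximizes $\langle\psi,m\rangle$ over $m\in C_p(L,s)$, for some $\psi=\psi_\mu$ with the following properties.*

*i. $\int\psi=0$ and $1\le|\psi|\le\Lambda$.*

*ii. Up to a null set, $\mathcal X$ is the union of at most $\Lambda$ disjoint regions $\Omega_j=F_j((0,1)^p)$, where $F_j$ is $\Lambda$-bi-Lipschitz and $\psi$ has constant sign on $\Omega_j$.*

Thus $\mu$ is a Kantorovich potential, that is, an equilibrium price for the excess demand $\psi$. No continuity of $\psi$ is required, and the regions may be any convex polytopes. A maximizer $\mu_0$ exists for every such $\psi$ by the Arzelà–Ascoli theorem. The model $\{\theta+\mu_0;\ \theta\in\mathbb R\}$ then satisfies Assumptions M and K, as well as Assumptions M1–M3 of GL. For instance, $\psi(x)=\operatorname{sign}(x_1-\frac12)$ gives

$$\mu_0(x)=2^{s-1}L\,\operatorname{sign}(x_1-\tfrac12)\,|x_1-\tfrac12|^s .$$

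## 3 Minimax rates on the boundary

### 3.1 A lower bound for every model

Define
$$\rho_n^*=n^{-\frac{p+4s}{4p+8s}} .$$

**Theorem 1** *Let $0<s<1$. Under Assumptions D, I and M, $\rho_n^*$ is a lower bound.*

No margin between the model and the boundary is needed. Near any point, strict concavity of $r\mapsto r^s$ leaves room to move the null function either up or down, though possibly not both.

### 3.2 A rate-optimal test for transport potentials

Our tests rest on inequalities of the following form. Let $\rho_n\to0$ with $n\rho_n^2\ge1$. Suppose that, for each $\mu\in\mathcal M$, there are a symmetric operator $B$ of finite rank, with kernel $B(x,y)$, and a function $b$ such that

$$\|\delta\|^2\le\langle\delta,B\delta\rangle+\langle b,\delta\rangle+C\rho_n^2\qquad\text{whenever }\mu+\delta\in C_p(L,s),\tag{3.1}$$

$$0\le B\le C\,\mathrm{Id},\qquad \operatorname{tr}B\le Cn^2\rho_n^4,\qquad\|b\|^2\le Cn\rho_n^4 .\tag{3.2}$$

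Here $C$ does not depend on $n$ or $\mu$.

Compute $\hat\theta$ on half of the sample, and take the pair $(B,b)$ associated with $\mu_{\hat\theta}$. For measurability, $\hat\theta$ may be rounded to a countable dense subset of $\Theta$. On the remaining $n'$ observations, set $U_i=(Y_i-\mu_{\hat\theta}(X_i))/f(X_i)$ and

$$T_n=\frac1{n'(n'-1)}\sum_{i\ne j}B(X_i,X_j)U_iU_j+\frac1{n'}\sum_ib(X_i)U_i .$$

The test rejects when $T_n>z\rho_n^2$, for a large constant $z$.

Under Assumption K, cut $(0,1)^p$ into cubes of side $h$, and use their images under the maps $F_j$ as bins. Let $\Pi$ be the orthogonal projection on the functions that are constant on each bin.

**Theorem 2** *Let $0<s\le1$, and let Assumptions D, I, M and K hold.*

*i. There is a constant $C_0$ such that, for all $h$, all $\mu\in\mathcal M$ and all $m\in C_p(L,s)$,*
$$\|(m-\mu)-\Pi(m-\mu)\|^2\le C_0\,h^s\,\langle\psi,\mu-m\rangle .\tag{3.3}$$

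*ii. The test with $B=\Pi$, $b=-C_0h^s\psi$ and $h\asymp n^{-1/(p+2s)}$ attains $\rho_n^*$.*

**Corollary 3** *Let $0<s<1$. Under Assumptions D, I, M and K, the minimax rate is $\rho_n^*$. Hence Theorem 1 cannot be improved for any $p$ and $s$.*

We always have $\rho_n^*=o(\tilde\rho_n)$. For $p=1$ and $s=1/2$, the rate moves from $n^{-1/3}$ to $n^{-3/8}$.

Inequality (3.3) explains the gain. The squared bias of a histogram is usually bounded by $h^{2s}$. Here one factor $h^s$ is replaced by a single moment of the residuals, which can be checked with precision $n^{-1/2}$. Balancing $h^sn^{-1/2}$ against the standard deviation $h^{-p/2}/n$ gives the binwidth of nonparametric estimation. The undersmoothing that is optimal in the interior of the class is no longer called for.

For $s<1$ the gain requires a null function that is not Lipschitz. Indeed, for a Lipschitz $\mu$ the constraint can be tight only on pairs whose distance is bounded below. The upper ends and the lower ends of these pairs form two closed sets, which are disjoint by strict concavity. They cannot cover the connected set $\mathcal X$, and the alternatives of GL can be placed in a ball outside them.

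### 3.3 The case of Lipschitz alternatives

When $s=1$, the constraint can bind along whole segments, and smooth null functions are affected too. Let $p\ge2$ and

$$\bar\rho_n=n^{-\frac{p+5}{4p+8}} .$$

**Theorem 4** *Let $s=1$ and $p\ge2$, and let Assumptions D, I and M hold.*

*i. Suppose that some $\mu\in\mathcal M$ is continuously differentiable near a point of a face of $\mathcal X$, with a nonzero normal derivative at that point. Then $\bar\rho_n$ is a lower bound.*

*ii. Under Assumption K, $\bar\rho_n(\log n)^{3/(4p+8)}$ is attainable.*

*iii. Suppose that all members of $\mathcal M$ are continuously differentiable on $\mathcal X$. The minimax rate is $\bar\rho_n$ if $|\nabla\mu|\equiv L$ for every $\mu\in\mathcal M$, and it is $\tilde\rho_n$ otherwise.*

The exponent thus jumps at $s=1$. With two regressors, the interior rate is $n^{-1/3}$ and $\rho_n^*$ tends to $n^{-3/8}$ as $s\uparrow1$, while $\bar\rho_n=n^{-7/16}$.

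For linear models we can follow the whole passage from the interior to the boundary.

**Theorem 5** *Let $s=1$ and $p\ge2$, and let Assumptions D and I hold. For any sequence $\Delta=\Delta_n$ in $[0,1]$, the model*
$$\mathcal M=\{\theta_0+\theta_1^\top x;\ \theta_0\in\mathbb R,\ |\theta_1|=(1-\Delta)L\}$$
*has minimax rate $\min\{r_n,n^{-1/4}\}$, where*
$$r_n=\max\left\{\bar\rho_n,\ \left(\frac{\Delta^{(p-1)/2}}{n^2}\right)^{\frac1{p+3}},\ \left(\frac{\Delta^{(p+1)/2}}{n^2}\right)^{\frac1{p+4}}\right\}.$$

The three terms correspond to three kinds of least favorable alternatives. These are sparse dents on a face of the cube, tubes that cross the cube in the direction of the slope, and elongated bumps in its interior. The second term is the largest when $n^{-(p+1)/(2p+4)}<\Delta<n^{-4/(p+7)}$, a range that is nonempty for $p\ge4$.

Our upper bounds use only that the errors are conditionally centered with bounded conditional variance. The exception is the term $n^{-1/4}$, which comes from the residual variance test of GL.

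### 3.4 Relations to other results

For $p=s=1$ and a linear null of slope $L$, the deviation $m-\mu$ is monotone. Wei, Wainwright and Guntuboyina (2019) treat the monotone cone in the sequence model, and their rate corresponds to $(\log n)^{1/4}n^{-1/2}$. This is why Section 3.3 takes $p\ge2$.

Sparse one-sided priors such as that of Lemma 1 are standard, see the same paper and Reiß and Wahl (2019). What Theorem 1 adds is that such a prior fits around every function of the class.

Inequality (3.3) is a strong concavity property of the dual transport problem. Bounds of this type on the variance of a difference of potentials are due to Delalande and Mérigot (2023) for the quadratic cost. Letrouit and Mérigot (2024) extend them by gluing Whitney cubes, a device we also use. The bounded variation of the gradient of a potential is exploited by Carlier, Delalande and Mérigot (2024). Here the cost is concave or linear, and the testing rate depends on obtaining the factor $h^s$ at every scale. For $s=1$ we also rely on the needle decomposition of Klartag (2017).

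### 3.5 Directions for future research

We have not treated $s>1$. For $s=1$, we do not know whether the logarithm in Theorem 4-ii is needed, nor whether $\bar\rho_n$ is a lower bound for every model. Finally, our statistic uses the design density, and the rates may differ when this density is unknown and irregular.

## 4 Proofs

Dividing $Y$ by $L$, we take $L=1$, so that the error variance is $\sigma^2=L^{-2}$. We write $\delta=m-\mu$. The positive constants $c$ and $C$ may change between occurrences, and never depend on $n$, $h$, $\Delta$ or $m$.

### 4.1 Proof of Theorem 1

**Two priors**

**Lemma 1** *Let $\mu\in\mathcal M$, and let $\varphi_1,\dots,\varphi_N$ have disjoint supports, with $N=N_n\to\infty$.*

*i. Suppose that $|\varphi_k|\le1$ and $\|\varphi_k\|^2\asymp1/n$, and that $\mu+\sum\xi_k\varphi_k\in C_p(1,s)$ for all $\xi\in\{0,1\}^N$. Then $N^{1/4}n^{-1/2}$ is a lower bound.*

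*ii. Suppose that $|\varphi_k|\le r\le n^{-1/4}$, $\|\varphi_k\|^2\asymp r^2/N$ and $N\ge cn^2r^4$. Suppose also that $\mu+\epsilon\sum\xi_k\varphi_k\in C_p(1,s)$ for all $\xi\in\{-1,1\}^N$ and all $0<\epsilon\le c$. Then $r$ is a lower bound.*

*Proof.* In case i, take independent Bernoulli $\xi_k$ with mean $w=\epsilon N^{-1/2}$, and put $R^2=\epsilon N^{1/2}/n$. In case ii, take independent uniform signs and put $R=\epsilon r$. Let $\delta$ be the resulting perturbation and $\delta'$ an independent copy. The chi-square divergence of the mixture from the law under $\mu$ satisfies

$$1+\chi^2=\mathbb E\left(\int e^{\delta\delta'/\sigma^2}f\right)^n\le\mathbb E\exp\left(\frac n{\sigma^2}\int\delta\delta'f+Cn\int(\delta\delta')^2\right).$$

In case i this is at most
$$\mathbb E\exp\Big(C\sum\xi_k\xi_k'\Big)=\big(1+w^2(e^C-1)\big)^N\le e^{C'\epsilon^2}.$$
In case ii it is at most
$$e^{C\epsilon^4nr^4}\cosh^N(C\epsilon^2nr^2/N)\le e^{C'\epsilon^4}.$$
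So the total variation distance can be made arbitrarily small by the choice of $\epsilon$.

It remains to show that $\mu+\delta$ is far from $\mathcal M$. Fix any function $v$. For each $k$, one of the two values of $\xi_k$ makes the integral of $(\delta-v)^2$ over the support of $\varphi_k$ at least $\|\varphi_k\|^2/4$ in case i, and at least $\epsilon^2\|\varphi_k\|^2$ in case ii. These values occur independently, with probability at least $w$ in case i and $1/2$ in case ii.

Since $Nw\to\infty$, Chebyshev's inequality gives $\mathbb P(\|\delta-v\|\le cR)\to0$, uniformly in $v$. It also gives $\mathbb P(\|\delta\|>CR)\to0$. By Assumption M, the part of $\mathcal M$ within $(C+c)R$ of $\mu$ is covered by a bounded number of balls of radius $cR/2$. Hence the prior probability of $H_1(cR/2)$ tends to one. □

**Main proof**

Fix $\mu\in\mathcal M$ and let $h=n^{-1/(p+2s)}$. For $z\in\mathcal X$, define $\varphi_z^-\le0\le\varphi_z^+$ by

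$$\mu+\varphi_z^-=\min\{\mu,\ \mu(z)-h^s+|\cdot-z|^s\},\qquad \mu+\varphi_z^+=\max\{\mu,\ \mu(z)+h^s-|\cdot-z|^s\}.\tag{4.1}$$

Both functions are in $C_p(1,s)$, which is closed under minima and maxima. Moreover
$$(h^s-2|x-z|^s)_+\le|\varphi_z^\pm(x)|\le h^s .$$

Suppose that $\varphi_z^-(x)\ne0$ and $\varphi_z^+(y)\ne0$, and put $a=|x-z|$, $a'=|y-z|$. Then
$$a^s+a'^s-2h^s<\mu(x)-\mu(y)\le(a+a')^s .$$
The function $a^s+a'^s-(a+a')^s$ increases in each argument, so $(2-2^s)\min(a,a')^s<2h^s$. As $s<1$, one of $\varphi_z^-$ and $\varphi_z^+$ therefore vanishes outside the ball of radius $Ch$ about $z$.

Take a grid of mesh $3Ch$ in $\mathcal X$. The same sign works for at least half of its points. This yields $N\asymp h^{-p}$ functions of one sign, with disjoint supports and squared norms of order $h^{p+2s}=1/n$. Adding any subset of them to $\mu$ gives a minimum, or a maximum, of functions (4.1). Lemma 1-i applies, and $N^{1/4}n^{-1/2}\asymp\rho_n^*$. □

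### 4.2 Proof of Theorem 2

**Preliminary results**

**Lemma 2** *Under (3.1) and (3.2), the test based on $T_n$ attains $\rho_n$. Moreover, $n^{-1/4}$ is always attainable.*

*Proof.* Condition on the first half of the sample, and let $\delta=m-\mu_{\hat\theta}$. The oscillation of $\delta$ is bounded, so $\mathbb E(U_i^2|X_i)\le Cv$ with $v=1+\|\delta\|^2$. We have $\mathbb ET_n=\langle\delta,B\delta\rangle+\langle b,\delta\rangle$. The variance formula for U-statistics and (3.2) give

$$\operatorname{Var}T_n\le C\left(\frac{v\|B\delta\|^2}n+\frac{v^2\operatorname{tr}B^2}{n^2}+\frac{v\|b\|^2}n\right)\le C\left(\frac{v\|\delta\|^2}n+v^2\rho_n^4\right).$$

Under $H_0$, $\|\delta\|=O_{\mathbb P}(n^{-1/2})$ uniformly. Hence $T_n=O_{\mathbb P}(\rho_n^2)$, and the level is small for $z$ large.

Under $H_1(\kappa\rho_n)$, $\|\delta\|\ge\kappa\rho_n$ whatever the value of $\hat\theta$. By (3.1), $\mathbb ET_n-z\rho_n^2\ge\|\delta\|^2/2$ for $\kappa$ large. Chebyshev's inequality then bounds the type-II error by $C(\kappa^{-2}+n^{-1}+\rho_n^4)$.

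For the last claim, use the mean squared residual minus $\sigma^2$. Its expectation is $\int\delta^2f$ and its variance is at most $Cv^2/n$, so the same argument applies. □

Call $y\in\mathcal X$ a *lower partner* of $x$ if $\mu(x)-\mu(y)=|x-y|^s$. For $m\in C_p(1,s)$, this implies $\delta(y)\ge\delta(x)$.

**Proposition 6** *Let $\mu,m\in C_p(1,s)$. Let $E\subset\mathcal X$ be the image of an open cube of side $h$ under a $\Lambda$-bi-Lipschitz map. Suppose that almost every $x\in E$ has a lower partner outside $E$, and let $g_E(x)$ be the minimum of $\delta(y)-\delta(x)$ over these partners. Then*
$$\inf_{a\in\mathbb R}\int_E(\delta-a)^2\le Ch^s\int_Eg_E ,$$
*where $C$ depends only on $p$, $s$ and $\Lambda$.*

The proof is in Appendix B.

**Main proof**

*Part i.* Since $|x-y|^s$ is a metric, the Kantorovich–Rubinstein theorem applies (Villani, 2003, Theorems 1.3 and 1.14). It states that the maximum of $\langle\psi,m\rangle$ over $C_p(1,s)$ equals the minimum of $\int|x-y|^sd\gamma$ over the measures $\gamma$ with marginals $\psi_+(x)dx$ and $\psi_-(y)dy$.

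Fix a minimizer $\gamma$. For $\gamma$-almost every $(x,y)$, the point $y$ is a lower partner of $x$, with $x$ in a positive region and $y$ in a negative one. So Proposition 6 applies to each bin of a positive region. As $\psi\ge1$ there,

$$\sum_{E\text{ positive}}\int_Eg_E\le\int(\delta(y)-\delta(x))\,d\gamma=-\langle\psi,\delta\rangle .$$

Changing the signs of $\mu$, $m$ and $\psi$ deals with the negative regions. This proves (3.3).

*Part ii.* By Pythagoras' theorem, (3.3) implies (3.1). Moreover $\operatorname{tr}\Pi\le Ch^{-p}\asymp n^2\rho_n^{*4}$ and $\|b\|^2\le Ch^{2s}\asymp n\rho_n^{*4}$. Lemma 2 concludes. □

### 4.3 Proof of Theorems 4 and 5

The model of Theorem 5 satisfies Assumption M uniformly in $\Delta$, with $\hat\theta$ a point of $\Theta$ nearest to the least-squares estimator.

**Lower bounds**

*Dents.* Under the condition of Theorem 4-i, suppose that the outward normal derivative at the given point $z_0$ is positive. The other case is symmetric. The tangential part of $\nabla\mu(z_0)$ has norm less than one. Hence, for $z$ on the face and $x\in\mathcal X$, both near $z_0$,
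$$|x-z|-(\mu(x)-\mu(z))\ge c|x-z| .$$
The left side is nondecreasing along half-lines from $z$. With $h=n^{-1/(p+2)}$, the function $\varphi_z^-$ of (4.1) thus vanishes outside the ball of radius $h/c$ about $z$, for $n$ large.

The face holds $N\asymp h^{1-p}$ disjoint such balls, and Lemma 1-i gives the lower bound $\bar\rho_n$. This proves Theorem 4-i.

If $\mu$ is continuously differentiable with $|\nabla\mu|\equiv1$, the condition holds at any corner, for one of the faces that meet there. For a linear function with slope $(1-\Delta)e$, $|e|=1$, choose a face whose outward normal has inner product at least $p^{-1/2}$ with $e$. The display then holds with $c=1-(1-1/p)^{1/2}$, for every $\Delta$.

*Bumps in a slack region.* Suppose that a continuously differentiable $\mu$ has $|\nabla\mu|<1$ somewhere. In a small ball about that point, place $N\asymp r^{-p}$ disjoint smooth bumps of height and width $r=\tilde\rho_n$. Lemma 1-ii gives the lower bound $\tilde\rho_n$.

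*Tubes and boxes.* In Theorem 5, it remains to treat the indices $n$ with $r_n>\bar\rho_n$. Put $r=\min\{r_n,n^{-1/4}\}$ and
$$N(r)=(\sqrt\Delta/r)^{p-1}\max\{1,\Delta/r\}.$$
Then $N(r)\ge N(r_n)=n^2r_n^4\to\infty$, so $r/\sqrt\Delta\to0$.

If $\Delta\le r$, take about $N(r)$ disjoint tubes parallel to $e$, of width $r/\sqrt\Delta$, through the central part of $\mathcal X$. On each, put a smooth bump of height $r$ that is constant in the direction $e$.

If $\Delta>r$, take about $N(r)$ disjoint boxes in $\mathcal X$, of the same width and of length $cr/\Delta$ in the direction $e$. On each, put a smooth bump of height $r$.

In both cases $\delta=\epsilon\sum\xi_k\varphi_k$ satisfies $|\partial_e\delta|\le C\epsilon\Delta$ and $|\nabla\delta|^2\le C\epsilon^2\Delta$. Thus
$$|(1-\Delta)e+\nabla\delta|^2\le1-\Delta+C\epsilon\Delta\le1$$
for $\epsilon$ small, and Lemma 1-ii gives the lower bound $r$.

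**Preliminary results on needles**

A *needle* of a 1-Lipschitz function $\nu$ is a maximal open segment of $(0,1)^p$ along which $\nu$ increases with slope one. We use the following facts, from Theorems 1.4 and 1.5 of Klartag (2017) applied to the open cube.

(N1) Needles are disjoint. Lebesgue measure on their union is a mixture $\int\omega_I(t)\,dt\,dq(I)$ over needles $I$, where $t$ is arc length, $\omega_I>0$ and $\omega_I^{1/(p-1)}$ is concave.

(N2) If $\int\psi=0$ and $\nu$ maximizes $\langle\psi,\cdot\rangle$ over $C_p(1,1)$, then $\psi=0$ almost everywhere outside the needles, and $\int_I\psi\,\omega_I=0$ for $q$-almost every $I$.

For $x$ on a needle of length $\ell$, let $e(x)$ be the direction of increase and $t(x)$ the distance from the lower end. Put $\tau(x)=\min\{t(x),\ell-t(x)\}$. Concavity gives

$$\left|\frac{\omega'}{\omega}\right|\le\frac{p-1}\tau,\qquad \frac{\omega(t')}{\omega(t)}\le\Big(\frac{t'}t\Big)^{p-1}\ \ (t'>t),\qquad\omega\ge\Big(\frac\tau\ell\Big)^{p-1}\sup\omega .\tag{4.2}$$

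**Lemma 3** *Suppose that the needles of $\nu$ cover almost all of $\mathcal X$. Let $\Pi$ be the projection for a finite partition into bins with $|E|\ge c(\operatorname{diam}E)^p$, and let $h(x)$ be the diameter of the bin containing $x$. For each $\ell_0\in(0,\infty]$, there is an operator $0\le B_0\le\mathrm{Id}$ of finite rank with*
$$\operatorname{tr}B_0\le C\int h(x)^{-p}\min\left\{1,\frac{h(x)}{\min(\tau(x),\ell_0)}\right\}dx ,\tag{4.3}$$
*such that every Lipschitz $\delta$ with slope at most $\Delta\ge0$ along the needles satisfies*
$$\|\delta\|^2\le C\left\{\langle\delta,B_0\delta\rangle+\|\delta-\Pi\delta\|^2+(\Delta\ell_0)^2\right\},\tag{4.4}$$
*with the convention $0\cdot\infty=0$.*

*Proof.* Cut each needle at the points at distance $2^{-j}\ell$, $j\ge1$, from either end. Then bisect the pieces until none is longer than $\ell_0$. The piece containing $x$ has length of order $\min(\tau(x),\ell_0)$. By (4.2), $\omega$ varies by a bounded factor on each piece, and adjacent pieces have comparable masses.

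Let $P$ be the orthogonal projection that averages over pieces with weight $\omega$, and put $B_0=\Pi P\Pi$. Then
$$\operatorname{tr}B_0=\sum_E|E|^{-1}\int_EP\mathbf 1_E .$$
A bin meets a piece in a set of length at most its diameter, which gives (4.3).

Each piece has a predecessor and a successor. On the piece, $\delta$ is at most its mean over the predecessor plus $2\Delta\ell_0$, and at least its mean over the successor minus $2\Delta\ell_0$. Hence $\|\delta\|^2\le C\|P\delta\|^2+C(\Delta\ell_0)^2$. Finally, $\|P\delta\|\le\|P\Pi\delta\|+\|\delta-\Pi\delta\|$ and $\|P\Pi\delta\|^2=\langle\delta,B_0\delta\rangle$. □

**Upper bound for transport potentials**

We prove Theorem 4-ii. Take $\nu=\mu$ and the bins of Theorem 2. By (N2), the needles cover almost all of $\mathcal X$. Along them $\delta$ is nonincreasing.

*Step 1: few points are near the end of their needle.* Let $\Sigma=\bigcup_j\partial\Omega_j$. Its $r$-neighborhood $\Sigma^r$ has volume at most $Cr$ for $r\le1$.

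By (N2), each sign of $\psi$ carries a fraction at least $1/(1+\Lambda)$ of the mass of almost every needle. By (4.2), $\sup\omega\le C\ell^{-1}\int\omega$. So the central part $\{\tau\ge c\ell\}$ of the needle meets regions of both signs, and must contain a point of $\Sigma$. At that point $\omega\ge c\sup\omega$. Fatou's lemma gives
$$\int\sup\omega_I\,dq(I)\le C\liminf_{r\to0}|\Sigma^r|/r\le C .$$
Therefore $|\{\tau\le r\}|\le Cr$ for all $r$. It follows that

$$\int\min(1,h/\tau)^2\le Ch,\qquad\int\min(1,h/\tau)\le Ch\log(1/h).\tag{4.5}$$

*Step 2: the bias.* Let $H\asymp h$ exceed the diameter of every bin, and let $\gamma$ be as in Section 4.2. Define $b_+$ by

$$\langle b_+,\delta\rangle=\int_{t(x)\le2H}(\delta(y)-\delta(x))\,d\gamma+\int_{t(x)>2H}\big(\delta(x-He(x))-\delta(x)\big)\,dx .$$

Both integrands are nonnegative. In the second one, $x-He(x)$ is a lower partner of $x$ outside its bin. Hence $\langle b_+,\delta\rangle\ge\sum_{E\text{ positive}}\int_Eg_E$.

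By the equality case of the triangle inequality, $\gamma$-almost every pair lies on one needle, with $t(y)<t(x)$. So the first integral contributes to $b_+$ a function bounded by $\Lambda\mathbf 1(\tau\le2H)$. The second contributes, on each needle,
$$\frac{\omega(t+H)}{\omega(t)}\mathbf 1(H<t<\ell-H)-\mathbf 1(t>2H).$$
By (4.2), $|b_+|\le C\min(1,h/\tau)$, and (4.5) gives $\|b_+\|^2\le Ch$.

The negative regions yield a function $b_-$ in the same way. Proposition 6 then gives
$$\|\delta-\Pi\delta\|^2\le Ch\langle b_++b_-,\delta\rangle .$$

*Step 3.* Apply Lemma 3 with $\Delta=0$ and $\ell_0=\infty$. We obtain (3.1) with $\|b\|^2\le Ch^3$ and, by (4.5), $\operatorname{tr}B\le Ch^{1-p}\log(1/h)$. For $h\asymp(\log n/n)^{1/(p+2)}$, conditions (3.2) hold with $\rho_n^4=h^3/n$. This is the announced rate. □

**Upper bounds for differentiable models**

The rate $\tilde\rho_n$ is always attainable by Lemma 2. Indeed, take $b=0$ and $B=\Pi$ for cubic bins of side $h\asymp n^{-2/(p+4)}$, or use the last claim of that lemma.

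For the rest of Theorem 4-iii and for Theorem 5, it suffices to establish (3.1) and (3.2) with $\rho_n=r_n$ when
$$\mu=\theta_0+(1-\Delta)\nu,\qquad \nu\text{ continuously differentiable},\qquad|\nabla\nu|\equiv1 .$$
Note that $r_n=\bar\rho_n$ when $\Delta=0$. We write $\rho=r_n$ and $\bar\rho=\bar\rho_n$.

By Peano's theorem, an integral curve of $\nabla\nu$ passes through every interior point. Along it $\nu$ increases at unit speed, so the curve is a segment. Thus the needles cover the open cube and end on its boundary. In particular $\tau\ge D$, where $D(x)=\operatorname{dist}(x,\partial\mathcal X)$. From $|\nabla m|\le1$ we get

$$\partial_e\delta\le\Delta,\qquad|\nabla\delta|^2\le2\Delta-2(1-\Delta)\partial_e\delta .\tag{4.6}$$

*Step 1: graded bins.* Put
$$h=n^{-1/(p+2)},\qquad h_1=\min\{1,\rho/\sqrt\Delta\},\qquad k=h_1^{8/9},\qquad\ell_0=\rho/\Delta .$$
Let $\eta=\min(\eta_1,\eta_2)$, where
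$$\eta_1(u)=h(1+u/h)^{1/8},\qquad\eta_2(u)=h_1(k+u)^{-1/8}.$$
Then $|\eta'|\le1/8$ and $u|\eta'(u)|\le\eta(u)$.

Split $\mathcal X$ dyadically until each cube $E$ has $\operatorname{diam}E\le\min_E\eta(D)$. The parent of $E$ fails this condition, so $\frac49\eta(D(x))\le h(x)\le\eta(D(x))$.

*Step 2: the bias.* Let $W(u)=\eta(u)\min\{u,\eta(u)\}$ and $\chi=W(D)$. Lemma 4 of Appendix A, applied on each bin, and (4.6) give

$$\|\delta-\Pi\delta\|^2\le C\int\chi|\nabla\delta|^2\le2C\Delta\int\chi-2C(1-\Delta)\int\chi\,\partial_e\delta .$$

The image of Lebesgue measure under $D$ has a bounded density. So the first term is at most $C\Delta\int_0^1\eta_2^2\le C\Delta h_1^2\le C\rho^2$.

Since $\chi$ vanishes on $\partial\mathcal X$, integration by parts along the needles gives
$$-\int\chi\,\partial_e\delta=\langle b_0,\delta\rangle,\qquad b_0=\partial_e\chi+\chi\,\omega'/\omega .$$
By (4.2),
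$$|b_0|\le CW(D)/D\le Ch(1+D/h)^{-3/4}.$$
Hence $\|b_0\|^2\le Ch^3=Cn\bar\rho^4$. With Lemma 3, this proves (3.1) and the bound on $b$ in (3.2).

*Step 3: the trace.* By (4.3) and $\tau\ge D$,
$$\operatorname{tr}B_0\le C\int_0^1\left\{\eta^{-p}\min(1,\eta/u)+\ell_0^{-1}\eta^{1-p}\right\}du .$$
The integrand is at most the sum of its values at $\eta_1$ and at $\eta_2$. As $p\ge2$, integration yields
$$\operatorname{tr}B_0\le C\left\{h^{1-p}+h_1^{1-p}+\ell_0^{-1}h_1^{1-p}+\ell_0^{-1}A\right\},\qquad A=\int_0^1\eta_1^{1-p}.$$
We have $h^{1-p}=n^2\bar\rho^4$. By the definition of $r_n$, each of the first three terms is at most $n^2\rho^4$.

For the last term, note that $A\le h^{1-p}$ and $A\le C\bar\rho^{(1-p)/2}$. For $p\ge3$, the second bound follows from the first because $\bar\rho\le h^2$. For $p=2$, it reads $A\le Ch^{-7/8}$, which is immediate. There are now two cases.

- If $\Delta\le\rho^2/\bar\rho$, then $\ell_0^{-1}A\le(\rho/\bar\rho)\,n^2\bar\rho^4\le n^2\rho^4$.
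- If $\Delta>\rho^2/\bar\rho$, then $h_1^2\le\bar\rho$. So $A\le Ch_1^{1-p}$, and the last term is bounded by a multiple of the third.

Thus (3.2) holds, and Lemma 2 completes the proof of Theorems 4 and 5. □

## Appendix A: An auxiliary result

The following inequality is of a classical type, see Boas and Straube (1988). We write $d_E$ for the distance to the boundary of an open set $E$.

**Lemma 4** *Let $w$ be locally Lipschitz on an open cube $Q$ of side $h$. For $j=1,2$,*
$$\inf_{a\in\mathbb R}\int_Q|w-a|^j\le Ch^{j-1}\int_Qd_Q\,|\nabla w|^j .$$

*Proof.* Center $Q$ at the origin. For almost every $x$,
$$|w(x)-w(x/2)|^j\le Ch^j\int_0^{1/2}|\nabla w((1-u)x)|^jdu .$$
Integrate over $x$ and substitute $z=(1-u)x$. The Jacobian is bounded, and a given $z$ occurs only for $u\le2d_Q(z)/h$. This bounds $\int_Q|w(x)-w(x/2)|^jdx$ by the right side of the lemma. It remains to apply the usual Poincaré inequality on $Q/2$, where $d_Q\ge h/4$. □

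## Appendix B: Proof of Proposition 6

Write $E=F(Q)$ and $g=g_E$. By invariance of domain, $E$ is open and $\partial E=F(\partial Q)$. The points that have a lower partner in the compact set $\mathcal X\setminus E$ form a closed set, so every point of $E$ has one. The function $g$ is nonnegative and lower semicontinuous. For $x\in E$, define

$$u(x)=\min_{y\in\mathcal X\setminus E}\{m(y)+|x-y|^s\},\qquad w=u-\mu .$$

The same formula with $\mu$ in place of $m$ returns $\mu$. Hence $u$ and $\mu$ are locally Lipschitz on $E$. If $y$ is the partner that attains $g(x)$, then $m(y)+|x-y|^s=m(x)+g(x)$. Therefore

$$m\le u\le m+g,\qquad\text{that is,}\qquad0\le w-\delta\le g.\tag{B.1}$$

*Step 1: a gradient bound.* Take a Whitney decomposition of $E$ into cubes $V$ with disjoint interiors, such that $2l\le d_E\le Cl$ on a cube of side $l$. Within distance $l$ of $V$, each function $|\cdot-y|^s$ with $y\notin E$ has gradient bounded by $l^{s-1}$ and Hessian bounded by $l^{s-2}$.

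Consider a segment that crosses $V$ parallel to the $i$th coordinate vector $e_i$, extended by $l$ at both ends. On it, $u$ is $l^{s-1}$-Lipschitz and $u-l^{s-2}x_i^2/2$ is concave. So $\partial_iu$ has total variation at most $Cl^{s-1}$ there. For $|r|\le l$, the remainder
$$R_r(x)=u(x+re_i)-u(x)-r\,\partial_iu(x)$$
therefore satisfies

$$\int_V|R_r|\le Cr^2l^{s-2}|V| .\tag{B.2}$$

Let $x\in V$ be a point where $u$ and $\mu$ are differentiable, and let $y$ attain $g(x)$. The function $\mu(y)+|\cdot-y|^s$ lies above $\mu$ and touches it at $x$, so the two have the same gradient at $x$. Using $m(x)\le u(x)$,

$$u(x+re_i)\le m(y)+|x+re_i-y|^s\le u(x)+g(x)+r\,\partial_i\mu(x)+l^{s-2}r^2 .$$

Equivalently, $r\,\partial_iw(x)\le g(x)+l^{s-2}r^2-R_r(x)$. Take $r=\pm\lambda l$ with $0<\lambda\le1$, integrate over $V$, and use (B.2). This gives

$$l\int_V|\nabla w|\le C\lambda^{-1}\int_Vg+C\lambda\,l^s|V| .\tag{B.3}$$

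*Step 2: the mean oscillation.* Since $F$ is bi-Lipschitz, Lemma 4 holds on $E$, with a constant depending on $\Lambda$. Sum (B.3) over the Whitney cubes, apply that lemma with $j=1$, and use (B.1). Writing $\bar g$ for the mean of $g$ over $E$, we get

$$\inf_a\frac1{|E|}\int_E|\delta-a|\le C\left(\lambda^{-1}\bar g+\lambda h^s\right),\qquad0<\lambda\le1 .$$

If $\bar g\le h^s$, minimize over $\lambda$. Otherwise, use that the oscillation of $\delta$ on $E$ is at most $Ch^s$. In both cases

$$\left(\inf_a\frac1{|E|}\int_E|\delta-a|\right)^2\le Ch^s\,\bar g .\tag{B.4}$$

*Step 3: from $L_1$ to $L_2$.* For every dyadic subcube $Q'$ of $Q$, the set $F(Q')$ satisfies the hypotheses of the proposition, and $g_{F(Q')}\le g$. So (B.4) holds on $F(Q')$, with $h$ replaced by the side of $Q'$ and $\bar g$ by the mean of $g$ over $F(Q')$.

Let $\delta_k$ be the function obtained by averaging $\delta\circ F$ over the dyadic subcubes of side $2^{-k}h$. On such a cube $Q'$, $|\delta_{k+1}-\delta_k|$ is at most $2^p$ times the mean of $|\delta\circ F-\delta_k|$ over $Q'$. By (B.4),

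$$\int_{Q'}(\delta_{k+1}-\delta_k)^2\le C(2^{-k}h)^s\int_{Q'}g\circ F .$$

The increments $\delta_{k+1}-\delta_k$ are orthogonal, and $\delta_k\to\delta\circ F$ uniformly. Summing over $Q'$ and $k$ gives

$$\int_Q(\delta\circ F-\delta_0)^2\le Ch^s\sum_{k\ge0}2^{-ks}\int_Qg\circ F .$$

A change of variables concludes the proof. □
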